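\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gY}{\mathcal{Y}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\RR}{\mathsf{RR}}
\newcommand{\Bins}{\textsf{RR-on-Bins}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\sm}{\vartheta}
\newcommand{\lft}{\mathrm{left}}
\newcommand{\rgt}{\mathrm{right}}

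\title{From Joint Mechanisms to Label Randomizers:\\
An Asymptotic Reduction for\\ Feature-Oblivious Label Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under feature-oblivious label differential privacy (DP), the holder of the labels may release any private function of the whole label vector. The standard algorithms do much less: they estimate the label distribution and then randomize each label separately. We prove that this costs only a vanishing amount of test loss. Fix $\eps$, a finite label set, and a positive lower bound on the label probabilities. For any bounded loss, every $(\eps,o(1))$-DP protocol on $n$ i.i.d.\ examples is matched, up to an additive $o(1)$, by an $\eps$-DP protocol of this simple form on $(1+o(1))n$ examples. The guarantee holds for all such data distributions at once, and uniformly over finite feature spaces of any size. For binary labels, randomized response alone suffices and the lower bound is not needed. The reduction is information-theoretic, not efficient. As an application, we find the optimal bias-variance trade-off over all feature-oblivious protocols in the weak-signal limit of a Dirichlet model with many categories.
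\end{abstract}

\section{Introduction}\label{sec:intro}

Differential privacy (DP) \cite{DMNS06} limits what a trained model can disclose about any one person. When the learner already knows the features, it is enough to protect the labels; this is label DP \cite{CH11}. Advertising supplies the usual example. A publisher knows who saw which ad, and an advertiser knows what those people went on to buy.

Ghazi et al.\ \cite{GKK23} model this situation by the \emph{feature-oblivious} setting. A labels party, which never sees the features, sends one DP message $M(y_1,\dots,y_n)$ to a features party, which trains the model. Their algorithm has two stages. It spends a little of the privacy budget on a histogram of the labels, uses the histogram to choose a randomizer, and applies that randomizer to each label independently. Choosing the randomizer that keeps the noisy label closest to the true one gives \Bins. Badanidiyuru et al.\ \cite{BGK23} keep the two stages but require the randomizer to be unbiased, and obtain better models in experiments. They suggest that allowing some bias could help further, and they expect no gain for their approach from approximate DP.

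The optimality statements in both papers compare one randomizer with another. The setting permits much more. The labels party could send noisy sums over bags, noisy random projections, noisy parity checks, or a codeword from a vector quantizer. With a rich model class, the learner might decode such a message jointly with the model, as a receiver decodes a concatenated code. Is the search for the best randomizer really a search for the best protocol?

We show that it is, up to a vanishing additive term in the test loss (Theorem~\ref{thm:main}). Fix $\eps$, a finite label set, and a positive lower bound on the label probabilities. For any bounded loss and any protocol on $n$ i.i.d.\ examples, there is a two-stage protocol on $(1+o(1))n$ examples whose expected loss is larger by at most $o(1)$ on \emph{every} such distribution. It uses the same $\eps$, and it satisfies pure DP even if the original protocol has any $\delta=o(1)$. We assume nothing about the model class. The error terms do not depend on the size of the (finite) feature space. The theorem therefore covers problems in which the number of parameters grows with $n$ and privacy costs a constant amount of test loss. It does not compare rates of convergence in fixed dimension.

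We draw two consequences. For binary labels, randomized response matches every feature-oblivious protocol in the same additive sense, on all distributions (Corollary~\ref{cor:binary}). For regression on a categorical feature with a Dirichlet prior, we compute the optimal squared error over all protocols in the limit of many categories and weak signal (Theorem~\ref{thm:bias}). It is attained by penalizing the squared bias with an explicit weight. The objectives of \cite{GKK23} and \cite{BGK23} are the two extremes of this family.

\paragraph{Organization.}
Section~\ref{sec:prelims} sets up the model. Section~\ref{sec:main} states the reduction and explains its proof, and Section~\ref{sec:bias} applies it to the bias-variance trade-off. Earlier work is discussed in Section~\ref{sec:related} and limitations in Section~\ref{sec:conclusion}. The appendices contain the complete proofs.

\section{Preliminaries}\label{sec:prelims}

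Let $\gX$ be a finite feature space and $\gY$ a set of $k\ge2$ labels. Examples are drawn i.i.d.\ from an unknown distribution $\gD$ on $\gX\times\gY$, with label marginal $P$. We call $\gD$ \emph{$p$-balanced} if $P(y)\ge p$ for all $y\in\gY$. A \emph{bounded loss} is a function $\ell:\mathcal A\times\gY\to[0,1]$, where $\mathcal A$ is any set of predictions. After rescaling, this includes the zero-one loss, and the squared, absolute, Poisson and cross-entropy losses with suitably clipped predictions.

\begin{definition}[DP; \cite{DMNS06,DKM06}]
A randomized map $M$ on $\gY^n$ is \emph{$(\eps,\delta)$-DP} if $\Pr[M(\mathbf y)\in E]\le e^\eps\Pr[M(\mathbf y')\in E]+\delta$ for all events $E$ and all $\mathbf y,\mathbf y'$ at Hamming distance one. When $\delta=0$ we say $\eps$-DP.
\end{definition}

\begin{definition}[Feature-oblivious protocol; \cite{GKK23}]
An \emph{$(\eps,\delta)$-DP protocol} $\Pi$ on $n$ examples consists of an $(\eps,\delta)$-DP map $M$ and a learner. The learner receives $x_1,\dots,x_n$ and $M(y_1,\dots,y_n)$, and returns $f:\gX\to\mathcal A$. The \emph{risk} is $\gL_\gD(\Pi)=\E\,\ell(f(x),y)$, where $(x,y)\sim\gD$ is a fresh example.
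\end{definition}

A \emph{label randomizer} is a channel from $\gY$ to a finite set; its outputs need not be labels. Randomized response \cite{War65}, written $\RR_\eps$, is the randomizer that returns its input with probability $e^\eps/(e^\eps+k-1)$ and otherwise returns a uniformly random other label.

\begin{definition}[Two-stage protocol]
A protocol is a \emph{two-stage $\eps$-DP protocol} if its message is produced by Algorithm~\ref{alg:two} with $\eps_1+\eps_2=\eps$.
\end{definition}

\begin{algorithm}[h]
\caption{Two-stage release}\label{alg:two}
\begin{algorithmic}
\STATE {\bf Parameters:} Budgets $\eps_1,\eps_2$; sizes $n\le n'$; a randomized selection rule.
\STATE {\bf Input:} Labels $y_1,\dots,y_{n'}$.
\STATE Compute an $\eps_1$-DP histogram $\tilde h$ of $y_1,\dots,y_n$ by adding discrete Laplace noise.
\STATE Apply the rule to $\tilde h$, obtaining a string that specifies an $\eps_2$-DP label randomizer $R$.
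\RETURN the string, and independent outputs $R(y_1),\dots,R(y_{n'})$.
\end{algorithmic}
\end{algorithm}

Privacy follows by composition. This is the template of \cite{GKK23,BGK23}, whose selection rules solve a dynamic program and a linear program respectively.

\section{Reducing Mechanisms to Label Randomizers}\label{sec:main}

\begin{theorem}\label{thm:main}
For all $k\ge2$ and $\eps,p,\eta>0$ there are $n_0$ and $\delta_0>0$ with the following property. Let $n\ge n_0$, let $\gX$ be any finite set, let $\ell$ be any bounded loss, and let $\Pi$ be any $(\eps,\delta_0)$-DP protocol on $n$ examples. Then there is a two-stage $\eps$-DP protocol $\Pi'$ on $\lceil(1+\eta)n\rceil$ examples, with $\eps_1=n^{-1/4}$, such that
\[
\gL_\gD(\Pi')\le\gL_\gD(\Pi)+\eta\qquad\text{for every $p$-balanced }\gD.
\]
\end{theorem}

The protocol $\Pi'$ knows neither $\gD$ nor $P$. Since the inequality holds for each distribution, it carries over to the Bayes risk under any prior on $p$-balanced distributions, and to the minimax excess risk over any class of them. With two labels the first stage can be dropped.

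\begin{corollary}\label{cor:binary}
Let $k=2$. For all $\eps,\eta>0$ there are $n_0$ and $\delta_0>0$ such that the following holds for all $n\ge n_0$, finite $\gX$ and bounded $\ell$. For every $(\eps,\delta_0)$-DP protocol $\Pi$ on $n$ examples, some learner that receives $\lceil(1+\eta)n\rceil$ examples with labels passed through $\RR_\eps$ has risk at most $\gL_\gD(\Pi)+\eta$ for every $\gD$.
\end{corollary}

An additive term is needed here. Without features, a noisy count estimates the mean label with squared error $O(1/n+1/(\eps n)^2)$, whereas randomized response incurs $\Theta(1/(\eps^2n))$ for small fixed $\eps$.

\paragraph{The message cannot be simulated.}
Let the labels be uniform in $\{\pm1\}$ and independent of the features. Suppose the labels party pairs them up and applies $\RR_\eps$ to the product of each pair. This is $\eps$-DP, and each output has correlation $\tanh(\eps/2)$ with its product. From separately randomized labels, no product of two labels can be guessed with correlation above $\tanh^2(\eps/2)$, however many examples there are. So $\Pi'$ cannot work by reproducing the message of $\Pi$. We instead compare what the two messages reveal about a test label.

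\subsection{Overview of the Proof}

By the minimax theorem we may fix a prior on $\gD$. Because the examples are exchangeable, we may also imagine that they are assigned to the $n$ inputs of $M$ by a public, uniformly random matching. There are then two arbitrary systems joined by $n$ random edges. On the left, the features and the prior correlate the labels. On the right, the message correlates them. Each edge tells the learner that two labels are equal.

\paragraph{Cutting the edges.}
We remove the edges one small block at a time. For each block we record how the two sides predict the labels at their endpoints. Every left endpoint then receives an independent noisy observation of its label, distributed like a prediction from the right, and vice versa. At the end the two sides are separate, and the left side sees only separately randomized labels.

Suppose these observations are tuned to a learner with side information $S_0$, and then handed to a learner who knows more, or less. Proposition~\ref{prop:decouple} shows that, in terms of the entropy of the labels, either learner gains at least as much from the exchange as the one it was tuned to. The difference at each step turns out to be a conditional mutual information.

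This computation needs the labels in a block to be nearly independent given the other observations. Revealing a random number of labels, known as \emph{pinning}, normally ensures this. Here the tuned observations themselves depend on the number of pins, so the usual averaging argument does not apply. We run all pinning levels together, with nested observations, which makes the errors telescope.

\paragraph{From entropy to every loss.}
Let $S_0$ contain a few noisy bits about test labels. Adding bits and removing bits give inequalities in opposite directions. Together they show that the entropy of such a bit is nearly the same before and after the edges are cut. As functions of the posterior of a test label, these entropies span a dense subspace. Hence the posterior has nearly the same \emph{distribution} in the two systems, and all bounded losses agree.

\paragraph{A private randomizer.}
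The tuned observations depend on the features, so the labels party cannot generate them. It can generate something at least as informative. It runs $M$ on synthetic labels, predicts a small block of them from the message and most of the others, and uses the empirical channel from labels to predictions as its randomizer. This channel is close to an $\eps$-DP channel (Claim~\ref{clm:private}), which is the only place where the privacy of $M$ is used. The learner then lacks only a small amount of information, and it makes up for this with the extra examples.

The details are in Appendices~\ref{app:tools}--\ref{app:main}.

\section{The Optimal Bias-Variance Trade-off}\label{sec:bias}

Theorem~\ref{thm:main} lets us compute optimal risks over all protocols by studying one label at a time. We illustrate this on a feature with many values, such as the identity of an advertiser.

Let $\gY\subset[0,1]$, and let $P$ have full support and mean $\bar y$. The feature is uniform on $[d]$. Given $x$, the label has law $Q_x$, where $Q_1,\dots,Q_d$ are drawn independently from $\mathrm{Dirichlet}(\kappa P)$. A large $\kappa$ means a weak signal. There are $n=\lfloor\lambda d\rfloor$ examples. Let $\gE_d(\kappa,\lambda)$ be the infimum of the excess squared error $\E(f(x)-\E_{Q_x}y)^2$ over all $\eps$-DP protocols. For a randomizer $R$, let $\mmse(R)$ be the least mean squared error for estimating $\E_Qy$, where $Q\sim\mathrm{Dirichlet}(\kappa P)$, from a $\mathrm{Poisson}(\lambda)$ number of independent outputs $R(y)$ with $y\sim Q$.

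\begin{theorem}\label{thm:bias}
In this model, $\lim_{d\to\infty}\gE_d(\kappa,\lambda)=\inf_R\mmse(R)$, where $R$ ranges over $\eps$-DP label randomizers. Moreover, for every $c>0$,
\begin{equation}\label{eq:ridge}
\lim_{\kappa\to\infty}\ \lim_{d\to\infty}\ \kappa\,\gE_d(\kappa,c\kappa)
=\inf_R\Big\{\E\big(\E[\hat y\mid y]-y\big)^2+\frac1c\Var(\hat y)\Big\},
\end{equation}
where $y\sim P$, $\hat y=R(y)$, and $R$ ranges over real-valued $\eps$-DP label randomizers.
\end{theorem}

The proof is in Appendix~\ref{app:bias}. In this limit, the bias regularizer suggested in \cite{BGK23} is exactly the right remedy, and no joint mechanism improves on it. The penalty should be quadratic, and its weight $c$ should be the number of examples per category divided by the concentration of the prior.

If we multiply the objective by $c$ and set $c=\infty$, the penalty becomes the constraint $\E[\hat y\mid y]=y$. Under this constraint $\Var(\hat y)=\Var(y)+\E(\hat y-y)^2$, so we recover the program of \cite{BGK23}. At the other extreme, the best relabeling of the outputs of a given $R$ has value
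\[
\Var(y)-c\Var\big(\E[y\mid R(y)]\big)+O(c^2)\qquad\text{as }c\to0.
\]
To first order one should therefore minimize $\E(y-\E[y\mid R(y)])^2$, which is what \Bins{} does \cite{GKK23}.

\section{Related Work}\label{sec:related}

The closest papers are \cite{GKK23,BGK23}, which optimize a per-label objective over randomizers. Other randomizers for label DP appear in \cite{GGK21,LD26,LH26}. Minimax rates are known for nonparametric learning with label DP \cite{ZMS25} and for convex optimization with local label DP \cite{CGK26}. Exact optimality results for randomizers \cite{KOV14,KOV16,AFT22} concern protocols in which each party holds a single input. They do not constrain a party that sees all the labels.

Noisy aggregation over bags is a well-studied joint mechanism \cite{JCM24}, and Busa-Fekete et al.\ \cite{BDG24} compare it experimentally with randomized response. For bags chosen without the features, Corollary~\ref{cor:binary} shows that a DP release of this kind has no asymptotic advantage in additive test loss.

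Lower bounds against arbitrary private messages are known for particular two-party tasks, including inner products \cite{MMP10}, correlation \cite{CAC25} and linear regression \cite{ACC26}. They determine errors up to constant or logarithmic factors. Theorem~\ref{thm:main} is of a different kind. Its error is additive, but it applies to general learning problems and loses nothing in $\eps$ or in the leading constant of the sample size. We know of no earlier published reduction with these properties.

Our proof borrows several ideas. Treating interleaved messages as outputs of a memoryless channel is the model behind EXIT charts in coding theory \cite{AKB04}. Interpolation comes from \cite{GT02}, a combinatorial version from \cite{BGT13}, and the adaptive choice of path from \cite{BM19}. Pinning is due to \cite{Mon08,RT12}, and was combined with interpolation in \cite{CKPZ18}. These interpolation arguments treat specific random ensembles, whereas here both sides of the matching are arbitrary. The martingale step in Claim~\ref{clm:private} resembles one-run privacy auditing \cite{SNJ23}.

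\section{Conclusion}\label{sec:conclusion}

For a fixed finite label set without rare labels, a noisy histogram followed by a label randomizer matches every feature-oblivious protocol, up to a vanishing fraction of extra examples and a vanishing additive loss.

\paragraph{Discussion.}
Under these assumptions, neither joint encoding of the labels nor approximate DP with $\delta=o(1)$ can reduce the optimal test loss by a constant, once a slightly larger sample is allowed. Such a gain must come from a better randomizer, from a better learner, or from letting the labels party use the features.

\paragraph{Limitations and future work.}
The learner in $\Pi'$ computes posteriors, and the selection rule comes from a minimax argument. Neither is efficient, so joint mechanisms may still help computationally. The threshold $n_0$ given by the proof is far beyond practical sample sizes, and we do not know whether it can be polynomial in $1/\eta$. The theorem does not cover continuous labels, label sets that grow with $n$, or vanishing label probabilities when $k\ge3$. It also needs the order of the examples to carry no information about their features.

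\appendix

\section{Conventions and a Sampling Lemma}\label{app:tools}

The proofs use a large integer $m$, chosen after all other constants and before $n$ and $\delta$. The notation $o(\cdot)$ refers to $n\to\infty$ and $\delta\to0$ with $m$ fixed. Constants in $O(\log n)$ may depend on $m$. The symbol $\sm$ stands for a quantity, possibly different at each occurrence, with
\[
|\sm|\le\gamma_m+o(1),\qquad\text{where }\gamma_m\to0\text{ as }m\to\infty.
\]
These bounds never depend on $\gX$, the loss, the mechanism or the prior. We write $a=a'\pm e$ for $|a-a'|\le e$.

Logarithms are natural, and $H_\mu,I_\mu$ denote entropy and mutual information under a (possibly random) law $\mu$. We use the following facts freely.
\begin{itemize}[nosep]
\item Conditioning on a variable of entropy $e$ changes a conditional entropy or mutual information by at most $e$. A histogram over an alphabet of size bounded in terms of $m$ has entropy $O(\log n)$.
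\item The logarithm of the number of length-$b$ sequences with empirical law $\mu$ is $bH(\mu)\pm O(\log b)$.
\item (Gibbs) $H(U\mid G)\le\E[-\log g(U)]$ for every distribution $g$ determined by $G$.
\end{itemize}

For a distribution $\beta$ on $k'\le k$ points, its \emph{rounding} $[\beta]$ is the distribution proportional to $1+\lfloor k'm\beta(\cdot)\rfloor$. There are at most $(km+1)^k$ roundings, and
\begin{equation}\label{eq:round}
-\log[\beta](y)\le\log(k(m+1)),\qquad \E_{y\sim\beta}\big[-\log[\beta](y)\big]\le H(\beta)+1/m.
\end{equation}

Let $\Xi$ be a random array of labels and $Q$ a fixed channel on $\gY$ with at most $k$ outputs. Let $G$ be a random variable that determines index sets $F_1,\dots,F_w$. In an \emph{ideal sample} $(i_l,o_l)_{l\le w}$, the pairs are independent given $(\Xi,G)$, with $i_l$ uniform on $F_l$ and $o_l\sim Q(\Xi_{i_l})$. A sample $U=(\mathbf i,\mathbf o)$ is \emph{$\lambda$-fresh for $G$} if the expected KL divergence of $\law(U\mid\Xi,G)$ from the ideal law is at most $\lambda w$. For any $G'$ that determines the sets $F_l$, let $\beta_i(G')$ be the image of $\law(\Xi_i\mid G')$ under $Q$, and put
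\[
h(G')=\sum_{l\le w}\E\,\frac1{|F_l|}\sum_{i\in F_l}H(\beta_i(G')).
\]
By concavity, adding information to $G'$ cannot increase $h(G')$.

\begin{lemma}\label{lem:sample}
Let $U$ be $\lambda$-fresh for $G$, and let $e=1/m+\lambda+\sqrt\lambda\log(k(m+1))$. Then
\[
h(G,U)-ew\ \le\ H(\mathbf o\mid G,\mathbf i)\ \le\ \E\sum_l-\log[\beta_{i_l}(G)](o_l)\ \le\ h(G)+ew.
\]
\end{lemma}

\begin{proof}
Let $G_l$ consist of $G$ and the first $l-1$ pairs. Let $\lambda_l$ be the expected divergence of the $l$th pair from ideal, given $(\Xi,G_l)$. The chain rule gives $\sum_l\lambda_l\le\lambda w$. By Pinsker's inequality, replacing the $l$th pair by an ideal pair $(i^*_l,o^*_l)$ changes its joint law with $G_l$ by at most $\sqrt{\lambda_l}$ in total variation. Also $\sum_l\sqrt{\lambda_l}\le w\sqrt\lambda$. With \eqref{eq:round}, this gives the last inequality. The middle one is Gibbs' inequality.

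For the first, predict $o_l^*$ using the rounding of $\law(o_l\mid i_l=i,G_l)$ at $i=i_l^*$. The same replacement gives
\[
H(o_l^*\mid i_l^*,G_l)\le H(o_l\mid i_l,G_l)+1/m+\sqrt{\lambda_l}\log(k(m+1)).
\]
The left side is the $l$th term of $h(G_l)$, so it is at least the $l$th term of $h(G,U)$. Finally,
\[
H(\mathbf o\mid G,\mathbf i)=\sum_lH(o_l\mid i_l,G_l)+\sum_lH(i_l\mid G_l)-H(\mathbf i\mid G)\ge\sum_lH(o_l\mid i_l,G_l)-\lambda w,
\]
because $H(i_l\mid G_l)\ge\E\log|F_l|-\lambda_l$ and $H(\mathbf i\mid G)\le\sum_l\E\log|F_l|$.
\end{proof}

We always have $\lambda\le2/m+o(1)$, so that $e=\sm$.

\section{Decoupling a Mechanism from the Data}\label{app:decouple}

Let $W$ be a finite random variable that determines $Y\in\gY^n$. Let $\pi$ be an independent uniform permutation of $[n]$, and put $Y'_j=Y_{\pi(j)}$ and $Z=M(Y')$. We view $\pi$ as a perfect matching between $n$ left vertices labeled by $Y$ and $n$ right vertices labeled by $Y'$. Write $\Xi=(Y,Y')$ for all $2n$ labels. Given $(W,Y',Z)$, the matching is uniform among those that preserve labels.

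Let $b=\lfloor n/m^3\rfloor$, and let $T$ be an integer, chosen below, with
\[
m^3-2m^2<T+m\le m^3-m^2.
\]
Thus $Tb\le(1-1/m)n$ and $n-Tb=\sm n$. Choose $T+m$ disjoint blocks of $b$ edges uniformly at random. Blocks $1,\dots,T$ are \emph{data blocks}, and the rest are \emph{pin blocks}. Let $A_t$ and $B_t$ list the left and right endpoints of block $t$, in independent uniformly random orders. Put $K_t=(A_t,B_t)$, and let $\sigma_t$ be the permutation of $[b]$ that records how the two lists are matched. Write $A=(A_1,\dots,A_T)$, and let $\Omega$ consist of $W,\pi,Z$ and all the $K_t$.

\subsection{The Randomizer of a Mechanism}

For a data block $t$, let $G_t$ consist of $Z$, all the lists $B_1,\dots,B_{T+m}$, and the labels on all these lists except $B_t$. For $j\in B_t$ put $\nu_j=[\law(Y'_j\mid G_t)]$. Define the channel $\hat R_t$ by letting $\hat R_t(\nu\mid y)$ be the fraction of the vertices of $B_t$ with label $y$ that have $\nu_j=\nu$. If there are no such vertices, use any fixed distribution. Note that $\hat R_t$ depends only on $Y'$, $Z$ and the right lists.

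\begin{claim}\label{clm:T}
We can choose $T$ so that $\E\sum_{j\in B_t}-\log\nu_j(Y'_j)\le H(Y'_{B_t}\mid G_t)+\sm b$ for all $t\le T$.
\end{claim}

\begin{proof}
Reveal the right labels in a public uniformly random order. Let $g(l)$ be the entropy of the next label given $Z$ and the first $l$ labels. By exchangeability $g$ is nonincreasing, with values in $[0,\log k]$. The right lists are independent of $(Y',Z)$. So, with $u=T+m$, the left side is at most $b\,g((u-1)b)+b/m$ by \eqref{eq:round}, while $H(Y'_{B_t}\mid G_t)\ge b\,g(ub)$. One of the $m^2$ allowed values of $u$ has $g((u-1)b)-g(ub)\le(\log k)/m^2$.
\end{proof}

\begin{claim}\label{clm:private}
Suppose that $M$ is $(\eps,\delta)$-DP and that the law of $Y$ is a mixture of laws $P^n$ with $\min_yP(y)\ge p$. Let $\eps_2=\eps-n^{-1/4}$. From $\hat R_t$ one can compute an $\eps_2$-DP randomizer $R_t$, with one extra output, such that $\E\max_y\mathrm{TV}(R_t(y),\hat R_t(y))=o(1)$.
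\end{claim}

\begin{proof}
Condition on $P$ and the right lists, so that $Y'\sim P^n$. For $j\in B_t$, let $\beta_j$ be the posterior of $Y'_j$ given $G_t$ and the earlier labels of $B_t$. The other labels are independent of $Y'_j$, so this observation is an $(\eps,\delta)$-DP function of $Y'_j$. Its density given $Y'_j=y$, relative to its marginal law, is $\beta_j(y)/P(y)$. Hence
\[
\E\big(\beta_j(y)/P(y)-e^\eps\beta_j(y')/P(y')\big)_+\le\delta\qquad\text{for all }y,y'.
\]
For fixed $\nu$ and $y$, the terms $\mathbf 1[\nu_j=\nu](\mathbf 1[Y'_j=y]-\beta_j(y))$ are bounded martingale differences. Also, the number of labels $y$ in $B_t$ is $\mathrm{Bin}(b,P(y))$. It follows that
\[
\E\Big|\hat R_t(\nu\mid y)-\frac1b\sum_{j\in B_t:\,\nu_j=\nu}\frac{\beta_j(y)}{P(y)}\Big|=o(1).
\]
Put $q(\nu\mid y)=\min\{\hat R_t(\nu\mid y),\,e^{\eps_2}\min_{y'}\hat R_t(\nu\mid y')\}$ and $d=\max_y(1-\sum_\nu q(\nu\mid y))$. The two displays give $\E d\le k\delta+o(1)=o(1)$. Let $\theta=d/(d+e^{\eps_2}-1)$, set $R_t(\nu\mid y)=(1-\theta)q(\nu\mid y)$, and give the remaining mass to a new output. That mass lies between $\theta$ and $\theta+(1-\theta)d=e^{\eps_2}\theta$. So $R_t$ is $\eps_2$-DP, and it is within $\theta+d$ of $\hat R_t$.
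\end{proof}

\subsection{The Decoupling Inequality}

Let $(S_a)$ be a family of functions of $W$ whose size is fixed before $m$. Assume that it contains a member $S_0$ such that, for every $a$, one of $S_a$ and $S_0$ is a function of the other.

\begin{proposition}\label{prop:decouple}
There are finite random variables $L$ and $\hat o=(\hat o_i)_{i\in A}$ such that:
\begin{enumerate}[nosep,label=(\roman*)]
\item given $\Omega$, the $\hat o_i$ are independent, with $\hat o_i\sim\hat R_t(Y_i)$ for $i\in A_t$;
\item $I(L;\Omega\mid A,\hat o)\le\sm n$;
\item $I(L;W\mid Y)=O(\log n)$;
\item $\Gamma(S_a)\ge\Gamma(S_0)-\sm n$ for every $a$, where $\Gamma(S)=H(Y\mid S,\pi,Z)-H(Y\mid S,L)$.
\end{enumerate}
\end{proposition}

The rest of this appendix proves the proposition.

\paragraph{The construction.}
For $t=T,T-1,\dots,1$ in turn, we define histograms $\tau_t$ and observations $N_t^s$ for the \emph{levels} $s\in[m+1]$. Given these for the later blocks, define the \emph{contexts}
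\[
C_t^{a,s}=\Big(S_a,\ Z,\ (K_{t'})_{t'\in[T]\setminus\{t\}},\ (\sigma_{t'})_{t'<t},\ (\tau_{t'},N^s_{t'})_{t<t'\le T},\ (K_{T+s'},\Xi_{K_{T+s'}})_{s'<s}\Big).
\]
The \emph{full class} of a vertex $i\in K_t$ is the list of the predictions $[\law(\Xi_i\mid C_t^{a,s})]$ over all $(a,s)$, together with $\nu_i$ if $i$ is a right vertex. (Each posterior is computed for a fixed vertex and then evaluated at $i$.) The \emph{$(a,s)$-class} keeps only the predictions indexed by $(a',s')$ with $s'\le s$ and $S_{a'}$ a function of $S_a$.

Let $\tau_t$ be the two histograms of (full class, label), one over $A_t$ and one over $B_t$. They have the same label marginal. Let $\mu_t$ be the law of a triple $(v,y,c)$ in which $(v,y)$ follows the left histogram, $(c,y)$ follows the right histogram, and $v,c$ are independent given $y$. We write $v^{a,s}$, $c^{a,s}$ and $\nu$ for components of $v$ and $c$.

Using fresh independent seeds, give each $i\in A_t$ a draw from $\mu_t(c\mid y=Y_i)$, and each $j\in B_t$ a draw from $\mu_t(v\mid y=Y'_j)$. Let $N_t^s$ be the $(0,s)$-components of these $2b$ draws. For $i\in A_t$, let $\hat o_i$ be the $\nu$-component of its draw. This completes the construction.

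Since $N^s_t$ is a function of $N_t^{s+1}$, the contexts are nested in $s$. So the $(a,s)$-class of a vertex can be computed from $C_t^{a,s}$. Write $\tau=(\tau_1,\dots,\tau_T)$, which has entropy $O(\log n)$. Given $\Omega$ and the seeds of later blocks, the $\hat o_i$ for $i\in A_t$ are independent with laws $\mu_t(\nu\mid Y_i)=\hat R_t(Y_i)$. These laws depend only on $\Omega$, which proves (i).

\paragraph{Two independence properties.}
Let $\Omega^\lft$ consist of $W$, the left lists and the left seeds. Let $\Omega^\rgt$ consist of $Y'$, $Z$, the right lists and the right seeds. These are independent given the label histograms of $Y$ and of all blocks. Therefore
\begin{equation}\label{eq:sides}
I(\Omega^\lft;\Omega^\rgt\mid\tau)\le I(\Omega^\lft;\Omega^\rgt)+H(\tau)=O(\log n).
\end{equation}
Given both sides, the $\sigma_t$ are independent, and uniform among label-preserving permutations.

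Next, for any block $t\le T+m$, let $\Omega_{-t}$ consist of $W,Y',Z$, all seeds, and $(K_{t'},\sigma_{t'})$ for $t'\ne t$. Given $\Omega_{-t}$, each of $A_t$ and $B_t$ is a uniform list of $b$ unused vertices, and the two are independent given their common label counts $(n_y)$. With $f=n-(T-1)b$, this gives
\begin{align}
H(K_t\mid\Omega_{-t},\tau)&\ge2b\log(f-(m+1)b)-O(\log n)\ge2b\big(\log f-2/m-o(1)\big),\label{eq:fresh}\\
H(\sigma_t\mid\Omega_{-t},\tau,K_t)&\ge\E\log\textstyle\prod_yn_y!-O(\log n).\label{eq:freshmatch}
\end{align}
In \eqref{eq:fresh} we used $f-(m+1)b\ge m^2b$.

\paragraph{At some level, blocks have nearly independent labels.}
Define
\[
\Delta_t^{a,s}=b\,\E\big[H_{\mu_t}(y\mid v^{a,s})+H_{\mu_t}(y\mid c^{a,s})\big]-H(\Xi_{K_t}\mid C_t^{a,s},K_t,\tau_t).
\]
This is nonnegative by Gibbs' inequality.

\begin{claim}\label{clm:level}
There is $s\in[m]$ with $\sum_{a}\sum_{t\le T}\Delta_t^{a,s}\le\sm n$.
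\end{claim}

\begin{proof}
Fix $a$ and $t$, and abbreviate $C^s=C^{a,s}_t$, $K=K_t$ and $K'=K_{T+s}$. We apply Lemma~\ref{lem:sample} with the identity channel and $w=2b$. The first $b$ index sets are the $f$ left vertices outside the other data blocks, and the last $b$ are the corresponding right vertices. By \eqref{eq:fresh}, the sample $(K,\Xi_K)$ is $(2/m+o(1))$-fresh for $C^s$. Likewise $(K',\Xi_{K'})$ is fresh both for $C^s$ and for $(C^s,K,\Xi_K)$. Also by \eqref{eq:fresh}, $I(K;\Xi\mid C^s,K')\le\sm b$.

Let $e_s=H(\Xi_K\mid C^s,K)$. Since $C^{s+1}$ determines $(C^s,K',\Xi_{K'})$, we have $I(\Xi_{K'};\Xi_K\mid C^s,K,K')\le e_s-e_{s+1}$. Hence
\begin{align*}
e_s&\ge h(C^s,K,\Xi_K)-\sm b\\
&\ge H(\Xi_{K'}\mid C^s,K,\Xi_K,K')-\sm b\\
&\ge H(\Xi_{K'}\mid C^s,K')-(e_s-e_{s+1})-\sm b\\
&\ge h(C^{s+1})-(e_s-e_{s+1})-\sm b.
\end{align*}
The third line uses the two information bounds, and the other lines use the lemma.

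An empirical conditional entropy is at most the empirical log loss of any predictor based on the class. So the upper bound in the lemma shows that the first term of $\Delta_t^{a,s}$ is at most $h(C^s)+\sm b$. Altogether,
\[
\Delta_t^{a,s}\le\big(h(C^s)-h(C^{s+1})\big)+(e_s-e_{s+1})+\sm b.
\]
Both differences telescope, so the average over $s\in[m]$ is at most $(4b\log k)/m+\sm b$. Now sum over $a$ and $t$.
\end{proof}

Fix this level $s$, and write $v_a=v^{a,s}$ and $c_a=c^{a,s}$. Let $N^\lft$ be the left halves of $N_1^s,\dots,N_T^s$, and define
\[
L=(\tau,A,N^\lft).
\]
This is a function of $Y$, $\tau$, $A$ and the seeds. Since $A$ and the seeds are independent of $W$, we get $I(L;W\mid Y)\le H(\tau)$, which proves (iii).

\paragraph{Replacing one block.}

\begin{claim}\label{clm:step}
Let $C=(C_t^{a,s},K_t,\tau_t)$, $\mu=\mu_t$ and $\Delta=\Delta_t^{a,s}$. Then
\begin{align}
I(\Xi;N_t^s\mid C)&=b\,\E\big[I_\mu(y;c_0\mid v_a)+I_\mu(y;v_0\mid c_a)\big]\pm\Delta,\label{eq:synthetic}\\
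I(\Xi;\sigma_t\mid C)&=b\,\E\big[H_\mu(y)-I_\mu(v_a;c_a)\big]\pm(\Delta+o(n)).\label{eq:matching}
\end{align}
\end{claim}

\begin{proof}
Write $N=N^s_t$, $K=K_t$ and $\sigma=\sigma_t$. The seeds of block $t$ are independent of $(\Xi,C)$, so
\[
H(N\mid\Xi,C)=b\,\E[H_\mu(c_0\mid y)+H_\mu(v_0\mid y)].
\]
Given $(\Xi,C)$, the class, label and observation of a uniformly random vertex of $A_t$ are distributed as $(v_a,y,c_0)$ under $\mu$. For $B_t$ they are distributed as $(c_a,y,v_0)$. Gibbs' inequality thus gives
\begin{align*}
H(N\mid C)&\le b\,\E[H_\mu(c_0\mid v_a)+H_\mu(v_0\mid c_a)],\\
H(\Xi_K\mid C,N)&\le b\,\E[H_\mu(y\mid v_a,c_0)+H_\mu(y\mid c_a,v_0)].
\end{align*}
The first line yields the upper bound in \eqref{eq:synthetic}. The second, with the definition of $\Delta$, yields the lower bound.

For \eqref{eq:matching}, let $\hat\mu$ be the empirical law of (left class, label, right class) over the $b$ edges of the block, using $(a,s)$-classes. It has the same $(v_a,y)$- and $(c_a,y)$-marginals as $\mu$. So its KL divergence from the law of $(v_a,y,c_a)$ under $\mu$ equals $I_{\hat\mu}(v_a;c_a\mid y)$.

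The number of bijections between two classified lists with joint class counts $n_{vc}$ is $\prod_vn_v!\prod_cn_c!/\prod_{v,c}n_{vc}!$. We apply this to the whole block, and then within each label, to obtain
\begin{align*}
H(\sigma\mid C)&\le\log b!-b\,\E I_{\hat\mu}(v_a;c_a)+O(\log n),\\
H(\sigma\mid\Xi,C)&\le\E\log\textstyle\prod_yn_y!-b\,\E I_{\hat\mu}(v_a;c_a\mid y)+O(\log n).
\end{align*}
Comparing the second line with \eqref{eq:freshmatch} shows that $\E I_{\hat\mu}(v_a;c_a\mid y)=o(1)$. By Pinsker's inequality and continuity, expected entropies under $\hat\mu$ and $\mu$ then differ by $o(1)$. The first line and \eqref{eq:freshmatch} now give the upper bound in \eqref{eq:matching}.

For the lower bound, encode the one label on each edge given the two classes at its ends. This gives $H(\Xi_K\mid C,\sigma)\le b\,\E H_\mu(y\mid v_a,c_a)+o(n)$, and so
\[
I(\Xi;\sigma\mid C)\ge b\,\E[H_\mu(y\mid v_a)+H_\mu(y\mid c_a)-H_\mu(y\mid v_a,c_a)]-\Delta-o(n).
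\]
The bracket equals $H_\mu(y)-I_\mu(v_a;c_a)$, because $v_a$ and $c_a$ are independent given $y$.
\end{proof}

For $t\in[T]$ define the hybrids $O^a_t=(C_t^{a,s},K_t,\sigma_t)$ and $O^a_{t-1}=(C_t^{a,s},K_t,\tau_t,N_t^s)$. The two descriptions agree where both apply. Let
\[
D_t^a=H(\Xi\mid O^a_t)-H(\Xi\mid O^a_{t-1}).
\]
Up to $O(\log n)$, this is \eqref{eq:synthetic} minus \eqref{eq:matching}. Conditional independence gives $I_\mu(y;c_0\mid v_a)=I_\mu(y;c_0)-I_\mu(v_a;c_0)$, and similarly on the other side. So, up to an error $2\Delta_t^{a,s}+2\Delta_t^{0,s}+o(n)$,
\[
D^a_t-D^0_t=b\,\E\big[I_\mu(v_a;c_a)-I_\mu(v_a;c_0)-I_\mu(v_0;c_a)+I_\mu(v_0;c_0)\big].
\]
If $S_0$ is a function of $S_a$, then $v_0$ and $c_0$ are functions of $v_a$ and $c_a$ respectively. By the chain rule, the bracket is then $I_\mu(v_a;c_a\mid v_0,c_0)$. In the opposite case it is $I_\mu(v_0;c_0\mid v_a,c_a)$. Both are nonnegative. Summing over $t$ and using Claim~\ref{clm:level},
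\begin{equation}\label{eq:sum}
H(\Xi\mid O_T^a)-H(\Xi\mid O_0^a)\ge H(\Xi\mid O_T^0)-H(\Xi\mid O_0^0)-\sm n.
\end{equation}

\paragraph{The two ends of the interpolation.}
Let $O'=(S_a,Z,(K_t,\sigma_t)_{t\le T})$. Given $O'$ and the $2(n-Tb)$ labels outside the data blocks, the remaining edges and the pin blocks are independent of $\Xi$. So revealing all of these lowers $H(\Xi\mid O')$ by at most $2(n-Tb)\log k=\sm n$. In particular,
\[
H(\Xi\mid O_T^a)=H(\Xi\mid O',\pi)\pm\sm n=H(Y\mid S_a,\pi,Z)\pm\sm n.
\]

At the other end, $O_0^a$ consists of $\tau$, a left part and a right part. Given $\tau$, these parts are functions of $\Omega^\lft$ and $\Omega^\rgt$ respectively. By \eqref{eq:sides},
\[
H(\Xi\mid O_0^a)=H(Y\mid S_a,L,\text{left pins})+H(Y'\mid\tau,\text{right part})\pm O(\log n).
\]
The second term does not depend on $a$. Given $A$, the positions of the left pins are independent of $W$ and the seeds. So dropping the left pins changes the first term by at most $mb\log k+H(\tau)=\sm n$. Substituting both ends into \eqref{eq:sum} proves (iv).

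\paragraph{The outputs $\hat o$ carry almost everything in $L$.}
It remains to prove (ii). Gibbs' inequality gives $H(L\mid A,\hat o)\le b\sum_t\E H_{\mu_t}(c_0\mid\nu)+O(\log n)$. Exposing the blocks in decreasing order, and conditioning on the seeds of later blocks, gives $H(N^\lft,\hat o\mid\Omega)\ge b\sum_t\E H_{\mu_t}(c_0,\nu\mid y)$. By (i), $H(\hat o\mid\Omega)=b\sum_t\E H_{\mu_t}(\nu\mid y)$. Hence
\[
I(L;\Omega\mid A,\hat o)\le b\sum_t\E I_{\mu_t}(y;c_0\mid\nu)+O(\log n).
\]
By Claim~\ref{clm:T}, $b\,\E H_{\mu_t}(y\mid\nu)\le H(Y'_{B_t}\mid G_t)+\sm b$. On the other hand,
\[
b\,\E H_{\mu_t}(y\mid\nu,c_0)\ge H(Y'_{B_t}\mid G_t,C_t^{0,s},\tau)\ge H(Y'_{B_t}\mid G_t)-O(\log n).
\]
For the last step, note that $C_t^{0,s}$ is a function of $G_t$, $\Omega^\lft$, the right seeds, the matchings of the other blocks, and $\tau$. Conditioning on $\Omega^\lft$ costs $O(\log n)$ by \eqref{eq:sides}. The right seeds and the other matchings are then independent of $Y'_{B_t}$, and $\tau$ costs $O(\log n)$. So $\E I_{\mu_t}(y;c_0\mid\nu)\le\sm$ for each $t$. This proves (ii) and completes the proof of Proposition~\ref{prop:decouple}.\qed

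\section{Proof of the Reduction}\label{app:main}

We prove Theorem~\ref{thm:main} and then Corollary~\ref{cor:binary}. Assume $\eta\le1$, and put $\eta'=\eta/10$ and $n'=\lceil(1+\eta)n\rceil$. Let $M$ be the mechanism of $\Pi$. Until Section~\ref{app:together}, fix a finitely supported prior on $p$-balanced distributions, and let $\bar\gL$ be the risk of $\Pi$ averaged over this prior.

Put $\varphi(\beta)=\inf_{z\in\mathcal A}\E_{y\sim\beta}\ell(z,y)$. This function is concave, takes values in $[0,1]$, and is $1$-Lipschitz in total variation. For $q\in[0,1]^\gY$ put $\varphi_q(\beta)=H_2(\langle q,\beta\rangle)$, where $H_2$ is the binary entropy.

\begin{lemma}\label{lem:dense}
There are $q_1,\dots,q_r$ and $\Lambda$, depending only on $k$ and $\eta$, such that every such $\varphi$ is uniformly within $\eta'$ of some $\sum_j\alpha_j\varphi_{q_j}$ with all $|\alpha_j|\le\Lambda$.
\end{lemma}

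\begin{proof}
Suppose that a signed measure on the simplex annihilates every $\varphi_q$. Take $q=\frac12+tz$ with $z\in\R^\gY$ and $t$ small. Every even Taylor coefficient of $H_2$ at $\frac12$ is nonzero, so the measure annihilates $\langle z,\beta\rangle^{2j}$ for all $j\ge0$. By polarization it annihilates all homogeneous polynomials of even degree. Since $\sum_y\beta(y)=1$, it annihilates all polynomials, and so it is zero. Thus the $\varphi_q$ span a dense subspace of the continuous functions. By Arzel\`a--Ascoli, the functions $\varphi$ have a finite $\eta'/2$-net. Approximate each member of the net to within $\eta'/2$.
\end{proof}

We now fix the constants. Choose an integer $g$ with $2r\Lambda/g\le\eta'$. Let $n_1=\lfloor\eta^2n/10\rfloor$ and $\chi=(e^{\eps/2}-1)/(e^{\eps/2}+k-1)$. Let $w=\lfloor\zeta n\rfloor$, where the constant $\zeta>0$ is so small that $rgw\le(\chi\eta')^2n_1$ for large $n$. Only after this do we choose $m$.

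\subsection{From Entropies to Risk}

Draw $\gD$ from the prior. Then draw $n$ training examples $(x_i,Y_i)$ and $n_1$ test examples $(x_i^*,Y_i^*)$ from $\gD$. A \emph{probe of type $j$} is a pair $(i,o)$, where $i$ is uniform on $[n_1]$ and $o$ is a bit with mean $q_j(Y_i^*)$. Draw $(g+1)w$ independent probes of each type $j\in[r]$, and let $W$ be everything drawn so far. Define $\pi$ and $Z$ as in Appendix~\ref{app:decouple}, and write $J=(\pi,Z)$. We call this the \emph{ideal experiment}. For any $G$, put
\[
\Phi(G)=\frac1{n_1}\sum_{i\le n_1}\E\,\varphi\big(\law(Y_i^*\mid G)\big),
\]
and define $\Phi_j$ in the same way from $\varphi_{q_j}$. All of these are nonincreasing as information is added to $G$.

For $u\in[g]^r$, let $S_0$ consist of all training and test features and the first $u_jw$ probes of each type $j$. Let $S_j^+$ contain $w$ more probes of type $j$, and $S_j^-$ contain $w$ fewer. Averaging over $u$ and telescoping, we can fix $u$ so that
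\begin{equation}\label{eq:gap}
\sum_j\big(\Phi_j(S_j^-,J)-\Phi_j(S_j^+,J)\big)\le2r/g.
\end{equation}
Apply Proposition~\ref{prop:decouple} to the family consisting of $S_0$ and the $S_j^\pm$.

\begin{claim}\label{clm:risk}
$\Phi(S_0,L)\le\bar\gL+3\eta'+\sm$.
\end{claim}

\begin{proof}
Let $(S',S'')$ be $(S_j^-,S_0)$ or $(S_0,S_j^+)$. Then $S''=(S',U)$, where $U$ consists of $w$ probes of type $j$. For $O\in\{J,L\}$ we have $I(O;W\mid Y)=O(\log n)$: this is (iii) for $L$, and the quantity is zero for $J$. This has two consequences. First, $H(U\mid S',Y,O)=H(U\mid S',Y)\pm O(\log n)$, and so
\begin{align*}
\Gamma(S')-\Gamma(S'')&=I(U;Y\mid S',J)-I(U;Y\mid S',L)\\
&=H(U\mid S',J)-H(U\mid S',L)\pm O(\log n).
\end{align*}
Second, since $U$ is independent of $(S',Y)$ given $Y^*$, we have $I(U;S',O\mid Y^*)=O(\log n)$. So $U$ is an $o(1)$-fresh sample from $Y^*$ for $(S',O)$. Its indices have conditional entropy $w\log n_1-O(\log n)$, and Lemma~\ref{lem:sample} gives
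\[
\Phi_j(S'',O)-\sm\le\frac1wH(U\mid S',O)-\log n_1\le\Phi_j(S',O)+\sm.
\]
Now apply (iv) with $S_j^+$ and with $S_j^-$. Since $w/n$ is a constant fixed before $m$, we obtain
\[
\Phi_j(S_j^+,J)-\sm\le\Phi_j(S_0,L)\le\Phi_j(S_j^-,J)+\sm.
\]
The value $\Phi_j(S_0,J)$ also lies between $\Phi_j(S_j^+,J)$ and $\Phi_j(S_j^-,J)$. By \eqref{eq:gap} and Lemma~\ref{lem:dense},
\[
|\Phi(S_0,L)-\Phi(S_0,J)|\le2\eta'+2r\Lambda/g+\sm\le3\eta'+\sm.
\]
Finally, from $(S_0,J)$ one can run the learner of $\Pi$ on $(x_{\pi(j)})_j$ and $Z$, and evaluate it at each $x^*_i$. Hence $\Phi(S_0,J)\le\bar\gL$.
\end{proof}

\subsection{The Two-Stage Protocol}

\paragraph{The labels party.}
Let $\eps_1=n^{-1/4}$ and $\eps_2=\eps-\eps_1\ge\eps/2$. Add discrete Laplace noise of scale $2/\eps_1$ to $k-1$ of the counts of the first $n$ labels, and set the last count so that the total is $n$. This is $\tilde h$; if an entry is negative, use a fixed histogram instead.

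The selection rule draws a uniformly random synthetic vector $Y'$ with histogram $\tilde h$. It computes $Z=M(Y')$, draws the right lists, and computes $R_1,\dots,R_T$ as in Claim~\ref{clm:private}, using the posteriors of the ideal experiment. The randomizer $R$ first draws a \emph{tag}. With probability $\eta/4$ the tag is $0$, and $R$ returns $(0,\RR_{\eps_2}(y))$. Otherwise the tag $t$ is uniform on $[T]$, and $R$ returns $(t,R_t(y))$. Clearly $R$ is $\eps_2$-DP.

\paragraph{Embedding the ideal experiment.}
We make two changes to the real experiment. Each takes effect with probability $o(1)$, and so changes any risk by $o(1)$.

First, moving one unit between two coordinates changes the multinomial law $\mathrm{Mult}(n,P)$ by $O(n^{-1/2})$ in total variation. (Condition on the other coordinates; shifting a binomial law by one costs its largest mass.) The noise moves $O(n^{1/4})$ units in expectation. So we may replace $\tilde h$ by a histogram $h^*$, generated from $(\gD,\tilde h)$, whose law given $\gD$ is exactly $\mathrm{Mult}(n,P)$.

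Call the first $n+\lfloor\eta n/2\rfloor$ examples the \emph{front} and the others the \emph{back}. The test examples are the first $n_1$ back examples with tag $0$. The \emph{candidates} are the first $n+\lceil n^{2/3}\rceil$ front examples with a nonzero tag. For each $t\le T$, select at random $b$ candidates with tag $t$ whose label counts equal those of $Y'_{B_t}$. Then select $n-Tb$ further candidates, so that the $n$ selected examples have histogram $h^*$.

All these examples exist with probability $1-o(1)$, by Chebyshev's inequality. Indeed, the expected numbers of back examples with tag $0$, and of front examples with a nonzero tag, are at least $\eta^2n/8$ and $(1+\eta/8)n-1$. The number of candidates with tag $t$ and label $y$ is about $P(y)n/T$, which exceeds the required number, about $P(y)b$, by a factor of at least $1+1/m$. The number with label $y$ exceeds $h^*_y$ by about $P(y)n^{2/3}$. Our second change is to fill any shortage with fresh examples of the required tag (and label, for candidates), and to hand these to the learner along with their outputs.

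Number the $n$ selected examples in uniformly random order, and let $A_t$ list those selected for tag $t$ in uniformly random order. The selection does not look at features or at the outputs of the $R_t$. So these examples, the test examples, $Y'$, $Z$, the right lists and $A$ have the same joint law with $\gD$ as in the ideal experiment. Draw the probes. For $i\in A_t$, obtain $\hat o_i\sim\hat R_t(Y_i)$ from the real output $R_t(Y_i)$ by a maximal coupling. By (i), the joint law is still the ideal one. Finally, sample $L$ and the rest of $\Omega$ from their conditional law given these ideal variables.

\paragraph{What the learner lacks.}
Let $G$ be the learner's view, omitting the randomized labels of the back and test examples. Let $V$ consist of the selection, the numbering, $A$, $\hat o$ and the probes in $S_0$. Then $S_0$ is a function of $(G,V)$. We bound $I(Y^*;V\mid G)$ one component at a time.
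\begin{itemize}[nosep]
\item Each candidate is in a data block, selected outside the data blocks, or unused. Outside an event of probability $o(1)$, all but $\sm n$ are of the first kind, and there are never more than $3n$ candidates. So the selection has entropy $\sm n$.
\item The numbering, the orders within $A$ and the indices of the probes are independent noise.
\item By Claim~\ref{clm:private}, $\hat o$ differs from the real outputs in $o(n)$ places on average. So it has conditional entropy $o(n)$.
\item The probes contain at most $rgw$ bits.
\end{itemize}
By the way $L$ was sampled, and by (ii),
\[
I(Y^*;L\mid G,V)\le H(L\mid A,\hat o)-H(L\mid\Omega,\hat o)\le\sm n.
\]
Altogether,
\begin{equation}\label{eq:advice}
I(Y^*;V,L\mid G)\le rgw+\sm n\le\big((\chi\eta')^2+\sm\big)n_1.
\end{equation}

\paragraph{The learner.}
Let $\rho_l=\RR_{\eps_2}(Y_l^*)$ be the real output on the $l$th test example. Its noise is independent of everything above. Put
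\[
\beta_l=\law(Y_l^*\mid G,\rho_{<l}),\qquad\beta'_l=\law(Y_l^*\mid G,\rho_{<l},V,L).
\]
By the chain rule and data processing, $\sum_lI(\rho_l;V,L\mid G,\rho_{<l})\le I(Y^*;V,L\mid G)$. The two corresponding posteriors of $\rho_l$ are the images of $\beta_l$ and $\beta'_l$ under $\RR_{\eps_2}$. This map multiplies total variation distances by $(e^{\eps_2}-1)/(e^{\eps_2}+k-1)\ge\chi$. So Pinsker's inequality and \eqref{eq:advice} give $n_1^{-1}\sum_l\E\,\mathrm{TV}(\beta_l,\beta'_l)\le\eta'+\sm$. Since $\varphi$ is Lipschitz and concave, Claim~\ref{clm:risk} yields
\[
\frac1{n_1}\sum_l\E\,\varphi(\beta_l)\le\Phi(S_0,L)+\eta'+\sm\le\bar\gL+4\eta'+\sm.
\]
The learner picks $l\in[n_1]$ uniformly at random. To predict at $x$, it substitutes $x$ for $x^*_l$, computes $\beta_l$, and returns a prediction within $1/n$ of optimal for $\beta_l$. The pair $(G,\rho_{<l})$ involves the $l$th test example only through $x_l^*$. So the average risk of this learner is within $o(1)$ of the left side. Taking $m$ large, and then $n$ large and $\delta$ small, makes it at most $\bar\gL+\eta/2$. These choices depend only on $k,\eps,p,\eta$.

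\subsection{Putting the Pieces Together}\label{app:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The risk of a protocol on at most $n'$ examples is $(n'+1)$-Lipschitz in $\gD$ for total variation. Take a finite net of the $p$-balanced distributions at scale $\eta/(8(n'+1))$. Consider the vectors $(\gL_\gD(\Pi')-\gL_\gD(\Pi))_\gD$ indexed by the net, as $\Pi'$ ranges over two-stage protocols with the above first stage. They form a convex set, since the selection rule can toss a coin and include the result in its string.

We have shown that, for every prior on the net, some vector in this set has average at most $\eta/2$. So the set meets the open orthant where all coordinates are below $3\eta/4$; otherwise a separating hyperplane would give a prior for which no such vector exists. Passing from the net to all $p$-balanced distributions costs at most $\eta/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
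Every $\eps$-DP randomizer $R$ on $\{0,1\}$ is a post-processing of $\RR_\eps$ (see \cite{KOV14}): on receiving $z$, sample from $(e^\eps R(\cdot\mid z)-R(\cdot\mid1-z))/(e^\eps-1)$. So a learner who holds outputs of $\RR_\eps$, and is told $h^*$, can draw the tags, run the selection rule, and produce the front outputs itself.

Repeat the argument above, with $G$ consisting of the features, the tags, the front outputs of $\RR_\eps$, and any examples added to fill a shortage. Add $h^*$ and the coins of this simulation to $V$, and take $\rho_l=\RR_\eps(Y_l^*)$. This adds only $\log(n+1)$ to \eqref{eq:advice}, and so proves the corollary for $p$-balanced distributions.

For general $\gD$, use this result with $p=\eta/8$ and accuracy $\eta/2$. The learner first estimates $P$ from the outputs of $\RR_\eps$; the error is below $\eta/8$ with probability $1-o(1)$. If the estimated probability of some label is below $\eta/4$, it returns a constant prediction within $1/n$ of optimal for the other label. Otherwise it proceeds as before. When the estimate is accurate, the constant is used on every distribution that is not $p$-balanced. Whenever it is used, its risk is within $3\eta/8+1/n$ of that of the best predictor. The total increase in risk is therefore at most $\eta/2+3\eta/8+o(1)\le\eta$.
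\end{proof}

\section{Proof of the Bias-Variance Formula}\label{app:bias}

We prove Theorem~\ref{thm:bias}. Predictions may be clipped to $[0,1]$, so the squared loss is bounded.

\paragraph{Many categories.}
Apply a fixed $R$ to every label. The number of examples in a category converges to $\mathrm{Poisson}(\lambda)$, so $\limsup_d\gE_d\le\mmse(R)$.

Conversely, $\gD$ is $\frac12\min_yP(y)$-balanced with probability tending to one. By Theorem~\ref{thm:main}, at an additive cost $\eta+o(1)$ we may consider only two-stage protocols on $\lceil(1+\eta)n\rceil$ examples with $\eps_1=n^{-1/4}$. Fix a category $x$, and compute the histogram with the labels of this category replaced by a fixed label. By group privacy, this changes the experiment by $O(\lambda\eps_1)=o(1)$ in total variation. After the change, given the features, the randomizer and all data from other categories are independent of $Q_x$ and of the labels in category $x$. The number of examples in category $x$ is within $\eta\lambda+o(1)$ of $\mathrm{Poisson}(\lambda)$ in total variation. Hence $\liminf_d\gE_d\ge\inf_R\mmse(R)-\eta-\eta\lambda$. Now let $\eta\to0$.

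\paragraph{Upper bound in \eqref{eq:ridge}.}
Let $R$ be real-valued, with bias $B(y)=\E[\hat y\mid y]-y$. Shifting its outputs so that $\E_PB=0$ does not increase the objective. Use the estimator $\bar y+\lambda^{-1}\sum_i(\hat y_i-\bar y)$. Given $Q$, its bias is $\E_QB$ and its variance is $\E_Q(\hat y-\bar y)^2/\lambda$, since the number of terms is Poisson. Averaging over the Dirichlet prior,
\[
\mmse(R)\le\frac{\E_PB^2}{\kappa+1}+\frac{\Var(\hat y)}{\lambda}.
\]
Taking $\lambda=c\kappa$ gives the upper bound.

\paragraph{Lower bound in \eqref{eq:ridge}.}
Fix any randomizer $R$. Let $\mathsf Th=\E[h(y)\mid R(y)]$ for $h\in L^2(P)$; its adjoint is $\mathsf T^*g=\E[g(R(y))\mid y]$. Put
\[
y_0=y-\bar y,\qquad h=(\mathrm{Id}+c\,\mathsf T^*\mathsf T)^{-1}y_0,\qquad\Psi(R)=\langle y_0,h\rangle=\|h\|^2+c\|\mathsf Th\|^2.
\]
The function $h$ has mean zero, so $z_y=P(y)h(y)$ is a direction within the simplex. The derivative of $\E_Qy$ in this direction is $\Psi(R)$. For large $\kappa$ the prior density is smooth and vanishes on the boundary. The van Trees inequality \cite{GL95} then gives
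\[
\mmse(R)\ge\frac{\Psi(R)^2}{\mathcal I_0+\lambda\,\E\,\mathcal I(Q)},
\]
where $\mathcal I_0$ and $\mathcal I(Q)$ are the Fisher informations in direction $z$ of the prior and of one output. They satisfy
\begin{align*}
\mathcal I_0&=\sum_y(\kappa P(y)-1)z_y^2\,\E\,Q(y)^{-2}=\sum_yz_y^2\,\frac{(\kappa-1)(\kappa-2)}{\kappa P(y)-2}=(1+o(1))\,\kappa\|h\|^2,\\
\mathcal I(Q)&=\sum_o\frac{\big(\sum_yz_yR(o\mid y)\big)^2}{\sum_yQ(y)R(o\mid y)}\le\max_y\frac{P(y)}{Q(y)}\cdot\|\mathsf Th\|^2.
\end{align*}
Since $\E\max_yP(y)/Q(y)\to1$, we get $\kappa\mmse(R)\ge(1-o(1))\Psi(R)$ as $\kappa\to\infty$, uniformly in $R$.

Finally, relabel the outputs of $R$ by $\hat y=\bar y+c\,\mathsf Th$, which preserves $\eps$-DP. The bias is $c\,\mathsf T^*\mathsf Th-y_0=-h$, and $\Var(\hat y)=c^2\|\mathsf Th\|^2$. So the objective in \eqref{eq:ridge} equals $\Psi(R)$ for this randomizer, and $\Psi(R)$ is at least the infimum.\qed

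\medskip
This relabeling solves the ridge regression problem for the fixed channel $R$, so it is the best one. Since $\|\mathsf T\|\le1$, we have $\Psi(R)=\|y_0\|^2-c\|\mathsf Ty_0\|^2+O(c^2)$, which is the expansion used in Section~\ref{sec:bias}.

\end{document}
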